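# Sharp limits on the robustness of extrapolated Picard iterations for the Bratu problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Picard method for the Bratu problem $-\Delta u+\lambda e^u=f$, accelerated by minimal polynomial (MPE) or reduced rank (RRE) extrapolation, has been reported to be robust in $\lambda$. We determine how far this can hold in the worst case over starting points near a fixed solution on $(0,1)^d$. With exact Poisson solves, the best extrapolation of the linearized iteration needs $(C+o(1))\lambda^{d/(2d+2)}$ steps to reach a fixed tolerance, with an explicit $C$. This holds for every $C^2$ solution if $d=1$, and for almost every small smooth perturbation of any such solution if $d\ge2$. The zero solution on the square is an exception, with order $\lambda^{1/3}(\log\lambda)^{-1/6}$. The lower bounds carry over to the nonlinear iteration for small starting errors and bounded extrapolation coefficients. When a convergent symmetric V-cycle replaces the exact solve, we prove a weaker lower bound, of order $\log\lambda$ on fine meshes.

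## 1 Introduction

The Bratu problem is a standard test for nonlinear elliptic solvers. Its Picard iteration costs one Poisson solve per step, but diverges when $\lambda$ is large. Vector extrapolation methods such as MPE [1], RRE [2] and Anderson acceleration [3] can restore convergence; see [4] for a survey. Mouhssine, Ratnani and Sadok [5] combine restarted MPE and RRE with Picard iterations and isogeometric multigrid, and conclude from their experiments that the resulting solvers are robust in $\lambda$. The convergence results in [5, 6, 7] concern one fixed map and do not track $\lambda$. We ask for the best dependence on $\lambda$ that any choice of extrapolation coefficients can achieve.

Near the solution, this is a question about polynomials in a compact perturbation of the identity. Upper bounds are classical [8, 9]. In particular, the outlier argument of Axelsson and Lindskog [10], combined with Weyl's law, gives $O(\lambda^{d/(2d+2)})$ steps. Velikanov and Yarotsky [11] obtain lower bounds of the right order for conjugate gradients on specially constructed operators with power-law spectra. Constrained potential theory, developed by Rakhmanov [12], Kuijlaars and Van Assche [13], and Beckermann and Kuijlaars [14], describes extremal polynomials of degree $n$ on discrete sets up to factors $e^{o(n)}$, assuming that the points are separated.

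Two difficulties remain. A factor $e^{o(n)}$ is too coarse to decide when a fixed tolerance is reached. Also, separation has to be proved for the differential operator, since a polynomial removes a multiple eigenvalue in a single step.

Our contribution is to resolve both. Fix the solution $u^*\in C^2$, let $\mathcal V=\int e^{du^*/2}dx$, and put $s_\varepsilon=\operatorname{arccosh}(1/\varepsilon)$. For the linearized iteration with exact solves, the least number of steps that reduces every starting error by the factor $\varepsilon$, in $L^2(e^{u^*}dx)$, behaves as follows.

| Case | Number of steps as $\lambda\to\infty$ |
|---|---|
| $d=1$, every $u^*$ | $\sim(\mathcal V s_\varepsilon/2)^{1/2}\lambda^{1/4}$ |
| $d=2$, almost every $u^*$ | $\sim\big(9\mathcal V s_\varepsilon^2/(32\pi)\big)^{1/3}\lambda^{1/3}$ |
| $d=2$, $u^*=0$ | $\sim C\lambda^{1/3}(\log\lambda)^{-1/6}$, with $C$ explicit |
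| any $d$, almost every $u^*$ | $\sim C\lambda^{d/(2d+2)}$, with $C$ explicit |
| any $d$, every $u^*$ | $\ge c\lambda^{1/4}$ |

"Almost every" is specified in Definition 1. The asymptotic formulas come from a limit law: the optimal reduction factor, suitably scaled, tends to a hyperbolic secant. The separation comes from a quantitative form of the generic simplicity of eigenvalues [15], which we prove by a convexity argument. Related level-spacing estimates for random Schrödinger operators were obtained by other means in [16]. To our knowledge, the limit law and the lower bounds for the differential equation are new.

The paper is organized as follows. Section 2 introduces the Picard method and studies the eigenvalues of its Jacobian. Section 3 describes the extrapolation methods and proves the limit law. Section 4 derives the iteration counts and treats restarts, isogeometric discretization and multigrid.

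## 2 Picard iterative method

### 2.1 The Bratu problem

Let $\Omega=(0,1)^d$ and $\lambda>0$, and consider
$$-\Delta u+\lambda e^u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$
As in the experiments of [5], the solution is prescribed. We fix $u^*\in C^2(\overline\Omega)$ vanishing on $\partial\Omega$ and set $f=-\Delta u^*+\lambda e^{u^*}$. The Picard map
$$G(u)=(-\Delta)^{-1}(f-\lambda e^u)$$
is smooth on $L^\infty(\Omega)$. Put $w=e^{u^*}$, $J=G'(u^*)$ and $H=I-J$, so that $Hv=v+\lambda(-\Delta)^{-1}(wv)$.

The operator $H$ is self-adjoint for the weighted inner product, whose norm is given by $\|v\|^2=\int wv^2$. Its eigenvalues are $1+\lambda/z_j^2$, where the *frequencies* $0<z_1\le z_2\le\cdots$ are defined by
$$-\Delta\phi_j=z_j^2w\phi_j,\qquad \phi_j\in H_0^1(\Omega).$$
The eigenfunctions are bounded. The constants $c,C>0$ below may depend on $d$ and $u^*$, but not on $\lambda$ or on the number of steps.

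### 2.2 Eigenvalues of the Jacobian

Let $|B_d|$ be the volume of the unit ball, and set
$$W_d=(2\pi)^{-d}|B_d|\,\mathcal V,\qquad \mathcal V=\int_\Omega w^{d/2}dx .$$
We first collect three classical facts.

**Lemma 1.**

(i) $\#\{j:z_j\le z\}=W_dz^d+O(z^{d-1/2})$.

(ii) If $d=1$, then $z_j=\pi j/\mathcal V+O(1/j)$.

(iii) There is $C_0\ge1$ such that every $z\ge1$ lies within $C_0$ of a frequency.

*Proof.* For (i), use Dirichlet–Neumann bracketing on $k^d$ equal subcubes, with $k=\lceil z^{1/2}\rceil$. On each subcube, $w$ varies by $O(1/k)$, and the lattice point count for a constant weight has error $O((z/k)^{d-1})$. The total error is $O(z^d/k+kz^{d-1})$.

Part (ii) follows from the Liouville transformation.

For (iii), the method of characteristics gives a $C^2$ solution of $|\nabla\psi|^2=w$ in a small ball in $\Omega$. Let $\chi\neq0$ be smooth and compactly supported there, and let $v=\chi e^{iz\psi}$. Then $\|w^{-1}\Delta v+z^2v\|\le Cz\|v\|$, so $|z^2-z_j^2|\le Cz$ for some $j$. ∎

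For $d\ge2$, Lemma 1 does not exclude multiple or very close frequencies. We show that a small perturbation of $u^*$ separates them.

**Definition 1.** Let $u_0\in C^2(\overline\Omega)$ vanish on $\partial\Omega$. For $\mathbf k\in\{1,2,\dots\}^d$ put
$$\xi_{\mathbf k}(x)=\prod_{l=1}^d\sin(\pi k_lx_l),\qquad \epsilon_{\mathbf k}=\epsilon_0\exp(-|\mathbf k|^{1/8}),$$
where $\epsilon_0>0$ and $\sum\epsilon_{\mathbf k}\le\frac12\min e^{u_0}$. Let the $t_{\mathbf k}$ be independent and uniform on $[-1,1]$, and define $u^*$ by
$$e^{u^*}=e^{u_0}+\sum_{\mathbf k}\epsilon_{\mathbf k}t_{\mathbf k}\xi_{\mathbf k}.$$
A statement holds for *almost every* $u^*$ if it has probability one for every such $u_0$ and $\epsilon_0$.

The perturbation is $C^\infty$ and vanishes on $\partial\Omega$. It tends to zero with $\epsilon_0$ in every $C^m$ norm.

**Theorem 2.** For almost every $u^*$, we have $z_{j+1}-z_j\ge\exp(-Cz_j^{1/8})$ for all large $j$.

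*Proof.* The weight $w$ has deterministic positive upper and lower bounds. The min-max principle therefore gives $cj^{1/d}\le z_j\le Cj^{1/d}$, uniformly in $t=(t_{\mathbf k})$. Fix $j$ and let
$$\Lambda(t)=\sup\sum_{i=1}^j\int wv_i^2,$$
where the supremum is over families that are orthonormal for $\int\nabla u\cdot\nabla v$. By Ky Fan's principle, $\Lambda=z_1^{-2}+\dots+z_j^{-2}$. As a function of the real variable $t_{\mathbf k}$, the supremum is convex and has Lipschitz constant at most $j\epsilon_{\mathbf k}$. Hence the second difference
$$D_{\mathbf k}=\Lambda(t+\eta e_{\mathbf k})+\Lambda(t-\eta e_{\mathbf k})-2\Lambda(t),\qquad \eta=j^{-8},$$
is nonnegative. Its integral over $t_{\mathbf k}\in[-1,1]$ telescopes to two integrals of first differences over intervals of length $\eta$. Thus
$$\mathbb E\,D_{\mathbf k}\le j\epsilon_{\mathbf k}\eta^2. \tag{1}$$

Next we bound $D_{\mathbf k}$ from below. Take the $\phi_i$ orthonormal for $\int\nabla u\cdot\nabla v$, and put
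$$\Phi=\phi_j+i\phi_{j+1},\qquad g=\Phi^2,\qquad v_\vartheta=\phi_j\cos\vartheta+\phi_{j+1}\sin\vartheta .$$
Since $2v_\vartheta^2=|\Phi|^2+\operatorname{Re}(e^{-2i\vartheta}g)$, the maximum and minimum over $\vartheta$ of $\int\xi_{\mathbf k}v_\vartheta^2$ differ by $|\int\xi_{\mathbf k}g|$. Test $\Lambda(t\pm\eta e_{\mathbf k})$ with $\phi_1,\dots,\phi_{j-1},v_\vartheta$, using the maximizing angle for $+$ and the minimizing angle for $-$. This gives
$$D_{\mathbf k}\ge\eta\epsilon_{\mathbf k}\Big|\int\xi_{\mathbf k}g\Big|-2\big(z_j^{-2}-z_{j+1}^{-2}\big). \tag{2}$$

We have $\|g\|_{L^1}=\|\Phi\|_{L^2}^2\ge cj^{-2/d}$ and
$$\|\nabla g\|_{L^1}\le2\|\Phi\|_{L^2}\|\nabla\Phi\|_{L^2}\le Cj^{1/d}\|g\|_{L^1}.$$
Since $g\in W^{1,1}_0(\Omega)$, its 2-periodic extension, odd in each variable, is locally in $W^{1,1}$. Its convolution $g_m$ with the product Jackson kernel of degree at most $m$ satisfies $\|g-g_m\|_{L^1}\le C\|\nabla g\|_{L^1}/m$. So $\|g_m\|_{L^1}\ge\frac12\|g\|_{L^1}$ for a deterministic $m\le Cj^{1/d}$.

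The function $g_m$ is a sum of at most $m^d\le Cj$ sine terms, whose coefficients are no larger in modulus than those of $g$. Therefore
$$\Big|\int\xi_{\mathbf k}g\Big|\ge cj^{-3}\quad\text{for some }\mathbf k\in\{1,\dots,m\}^d. \tag{3}$$

By (1) and Markov's inequality, outside an event of probability $Cj^{-2}$ we have $D_{\mathbf k}\le j^4\epsilon_{\mathbf k}\eta^2$ for all $\mathbf k\in\{1,\dots,m\}^d$. By the Borel–Cantelli lemma, this holds almost surely for all large $j$. Then (2) and (3) give
$$2\big(z_j^{-2}-z_{j+1}^{-2}\big)\ge\epsilon_{\mathbf k}\,(cj^{-11}-j^{-12})$$
for some $|\mathbf k|\le Cz_j$. Finally, $z_{j+1}-z_j\ge\frac12z_j^3(z_j^{-2}-z_{j+1}^{-2})$. ∎

## 3 Vector extrapolation methods

### 3.1 Description of the methods

**Definition 2.** An *extrapolation method with $n$ steps* starts from $y_0$ and forms
$$y_{k+1}=y_0+\sum_{i=0}^kc_{ki}\big(G(y_i)-y_i\big),\qquad 0\le k<n.$$
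The real coefficients $c_{ki}$ may depend in any way on the problem and on $y_0$.

This includes Anderson acceleration, and RRE and MPE with any restart schedule. A cycle of RRE($q$) or MPE($q$) computes $s_{i+1}=G(s_i)$ for $0\le i\le q$, which takes $q+1$ steps. It then restarts from $\sum_{i=0}^q\gamma_is_i$, where $\sum\gamma_i=1$. With $\Delta s_i=s_{i+1}-s_i$, RRE minimizes the norm of the generalized residual $\sum\gamma_i\Delta s_i$, and MPE makes it orthogonal to $\Delta s_0,\dots,\Delta s_{q-1}$. We use the weighted inner product for both.

If $G$ is replaced by its linearization at $u^*$, then $y_n-u^*=\varphi(H)(y_0-u^*)$ for some $\varphi\in\mathcal P_n$. Here $\mathcal P_n$ is the set of real polynomials of degree at most $n$ with $\varphi(0)=1$. For $0<\varepsilon<1$, we define
$$E_n(\lambda)=\min_{\varphi\in\mathcal P_n}\sup_j\big|\varphi(1+\lambda/z_j^2)\big|,\qquad n(\varepsilon,\lambda)=\min\{n:E_n(\lambda)\le\varepsilon\}.$$

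Let $\mathcal R_n$ be the space of real polynomials of degree at most $n$ in $z^{-2}$. From now on, $\mathcal Z\subset(0,\infty)$ is an infinite set with no finite accumulation point.

**Lemma 3.** There is a function
$$R_n(z)=\prod_{k=1}^n(1-r_k^2/z^2),\qquad 0<r_1<\dots<r_n,$$
such that $|R_n|\le1$ on $\mathcal Z$, a point of $\mathcal Z$ lies between any two consecutive $r_k$, and
$$|R(iy)|\le R_n(iy)\sup_{\mathcal Z}|R|\qquad(R\in\mathcal R_n,\ y>0). \tag{4}$$
If $\mathcal Z$ consists of frequencies, then $E_n(\lambda)\ge1/R_n(i\sqrt\lambda)$, with equality if it contains all of them.

*Proof.* Let $P$ be the Chebyshev polynomial of degree $n$ of the compact set $X=\{z^{-2}:z\in\mathcal Z\}\cup\{0\}$, scaled to have maximum modulus one on $X$. By the alternation theorem, it takes the values $\pm1$ alternately at points $x_0<\dots<x_n$ of $X$, and its zeros lie between these points. Since $|P|$ is strictly decreasing to the left of its first zero, $x_0=0$. Choose the sign so that $P(0)=1$, and put $R_n(z)=P(z^{-2})$.

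Let $L_i$ be the Lagrange polynomials for the nodes $x_i$. For $x<0$ their signs alternate, so $\sum|L_i(x)|=P(x)$. This proves (4). For the last assertion, put $R(z)=\varphi(1+\lambda/z^2)$ and note that $\varphi(0)=R(i\sqrt\lambda)$. ∎

A method with fixed coefficients attains $E_n(\lambda)$ on the linearized problem. The next proposition shows that adapting the coefficients to the starting point gains nothing in the worst case. Its linear part is Greenbaum's argument [17].

**Proposition 4.** Let $\varepsilon<E_n(\lambda)$. There is a combination $v$ of $n+1$ eigenfunctions, with $\|v\|=1$, such that the following hold.

(i) $\inf_{\varphi\in\mathcal P_n}\|\varphi(H)v\|>\varepsilon$.

(ii) For every $\Gamma$ and all sufficiently small $\delta>0$, every method with $|c_{ki}|\le\Gamma$, applied to the nonlinear map $G$ from $y_0=u^*+\delta v$, satisfies $\|y_n-u^*\|>\varepsilon\|y_0-u^*\|$.

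(iii) For RRE and MPE with any fixed restart schedule, the coefficients stay bounded as $\delta\to0$, so (ii) applies.

*Proof.* In the proof of Lemma 3, take for $\mathcal Z$ the set of all frequencies, and replace the node $x_0=0$ by $z_j^{-2}$. Put $l_i=|L_i(-1/\lambda)|$ and $\Sigma=\sum l_i$. For large $j$, continuity gives $\Sigma<1/\varepsilon$. Let $v$ have the coefficient $(l_i/\Sigma)^{1/2}$ on a unit eigenfunction belonging to the node $x_i$. Interpolation and the Cauchy–Schwarz inequality give
$$1=\varphi(0)\le\sum_i l_i|\varphi(1+\lambda x_i)|\le\Sigma\,\|\varphi(H)v\|,$$
which proves (i).

By induction, $y_k-u^*=\delta\varphi_k(H)v+O(\delta^2)$ in $L^\infty$ with $\varphi_k\in\mathcal P_k$, uniformly for $|c_{ki}|\le\Gamma$. This proves (ii).

For (iii), consider a cycle of width $q$ that is completed within $n$ steps of the linearized run. Its starting error is $\varphi(H)v$ with $\varphi\in\mathcal P_{n-q-1}$, so it has nonzero components for more than $q$ distinct eigenvalues. Hence $\Delta s_0,\dots,\Delta s_{q-1}$ are independent. Since $H$ is positive definite, the systems defining the RRE and MPE coefficients are nonsingular. By induction over the cycles, the nonlinear systems, divided by $\delta^2$, converge to them. So their solutions converge too. ∎

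For restarts we use the monotonicity of the reduction per cycle, known for GMRES with normal matrices [18].

**Proposition 5.** On the linearized problem, measure an error $e$ by $\|He\|$ for RRE and by $\|H^{1/2}e\|$ for MPE. The supremum over starting errors of the reduction factor after $k$ cycles of width $q$ is $E_q(\lambda)^k$.

*Proof.* Write $|\cdot|_*$ and $(\cdot,\cdot)_*$ for the relevant norm and inner product. A cycle gives $e_{i+1}=\varphi_i(H)e_i$, where $\varphi_i$ minimizes $|\varphi(H)e_i|_*$ over $\mathcal P_q$. Each cycle therefore has factor at most $E_q$. The construction in Proposition 4(i), with eigenfunctions normalized in $|\cdot|_*$, makes the first factor arbitrarily close to $E_q$.

By the normal equations, $(e_{i+1},\varphi(H)e_i)_*=|e_{i+1}|_*^2$ for all $\varphi\in\mathcal P_q$. Taking $\varphi=\varphi_{i+1}$ and using self-adjointness, we obtain
$$|e_{i+1}|_*^2=(e_{i+2},e_i)_*\le|e_{i+2}|_*\,|e_i|_* .$$
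Thus the factors never decrease from one cycle to the next. ∎

### 3.2 An asymptotically optimal polynomial

Fix $\alpha\ge1$, $\beta\ge0$ and $W>0$, and put
$$N(z)=Wz^\alpha(\log z)^{-\beta},\qquad b_\alpha=\alpha\int_0^1\frac{t^{\alpha-1}\,dt}{\sqrt{1-t^2}} .$$
In particular, $b_1=\pi/2$ and $b_2=2$. For large $n$, define $a=a_n\to\infty$ and $\sigma_n$ by
$$b_\alpha N(a_n)=n,\qquad \sigma_n=\frac{2\alpha}{\alpha+1}\,na_n. \tag{5}$$

If a sequence $(z_j)$ has counting function asymptotic to $N$, then $\frac1n\sum_j\delta_{z_j/a}$ converges on bounded intervals to the measure $d\mu=(\alpha/b_\alpha)t^{\alpha-1}dt$. The definition of $b_\alpha$ and an integration by parts give
$$\int_0^1\frac{d\mu}{\sqrt{1-t^2}}=1,\qquad\int_0^1\sqrt{1-t^2}\,d\mu=\frac1{\alpha+1}. \tag{6}$$

**Theorem 6.** Let $\mathcal Z$ be the set of values of a nondecreasing positive sequence $(z_j)$ whose counting function is asymptotic to $N$. Then, for every $s>0$,
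$$\liminf_{n\to\infty}R_n(i\sigma_n/s)\ge\cosh s .$$

*Proof.* We construct $R\in\mathcal R_n$ that vanishes at every $z_j<a$ and is essentially bounded by one on $[a,\infty)$. The construction is modelled on the Bernstein–Szegő polynomials.

Fix $\tau\in(0,1)$ and put $t_j=z_j/a$. Let $t_1,\dots,t_k$ be the values in $(0,\tau]$, and $t_{k+1},\dots,t_l$ those in $(\tau,1)$. Put $m=n-(l-k)$. Introduce $\zeta$ by
$$4a^2/z^2=2-\zeta-\zeta^{-1}.$$
The points $z\ge a$ correspond to $|\zeta|=1$. For $j\le k$, the point $z_j$ corresponds to $\zeta=-\rho_j$, where $(1-\rho_j)/(1+\rho_j)=(1-t_j^2)^{1/2}$. These $\rho_j\in(0,1)$ stay away from 1. Define
$$h(\zeta)=\prod_{j\le k}(1+\rho_j\zeta),\qquad\Psi(\zeta)=\zeta^{m-k}\frac{h(\zeta)}{h(1/\zeta)} .$$
Then $\Psi(1/\zeta)=1/\Psi(\zeta)$, $|\Psi|=1$ on the unit circle, and
$$\frac{\zeta\Psi'(\zeta)}{\Psi(\zeta)}=m-\sum_{j\le k}\frac{1-\rho_j^2}{(1+\rho_j\zeta)(1+\rho_j/\zeta)}. \tag{7}$$
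On the unit circle, (7) is real and, by (6), at least
$$m-\sum_{j\le k}\frac1{\sqrt{1-t_j^2}}=n\int_\tau^1\Big(\frac1{\sqrt{1-t^2}}-1\Big)d\mu+o(n).$$

The terms of the sum in (7) have uniformly bounded derivatives near the circle. So there are $c>0$ and $\rho<1$, depending on $\tau$ but not on $n$, such that for large $n$ the function (7) is holomorphic with real part at least $cn$ on $\rho\le|\zeta|\le1/\rho$. It follows that $|\Psi|\le|\zeta|^{cn}$ for $\rho\le|\zeta|\le1$.

Consequently, the zeros of $1+\Psi^2$ in this annulus lie on the unit circle and are simple. There are $2(m-k)$ of them, because $\Psi$ has winding number $m-k$ and increasing argument. They form conjugate pairs, since $\Psi(\pm1)^2=1$. Let $\Pi$ be the polynomial with these zeros and $\Pi(0)=1$, and set
$$Q=\tfrac12\zeta^{k-m}\Pi(\zeta)h(\zeta)h(1/\zeta)=g\,\frac{\Psi+\Psi^{-1}}2,\qquad g=\frac{\Pi h^2}{1+\Psi^2}.$$
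The function $Q$ is a real Laurent polynomial of degree $m$, invariant under $\zeta\mapsto1/\zeta$. As a function of $z$, it therefore belongs to $\mathcal R_m$. It vanishes at $z_1,\dots,z_k$.

We claim that $g\to1$. The function $g$ is holomorphic and zero-free in the annulus, and $g(1/\zeta)=g(\zeta)$. On $|\zeta|=\rho$ it has the single-valued logarithm
$$\log g=\log(\Pi h^2)-\log(1+\Psi^2).$$
Hence $\log g=\sum_{j\in\mathbb Z}g_j\zeta^j$ in the annulus, with $g_j=g_{-j}$. The first term on the right is holomorphic in the unit disc and vanishes at 0, so it does not contribute to $g_{-j}$ for $j\ge0$. Cauchy's estimate for the second term gives $|g_{-j}|\le2\rho^{2cn+j}$. Thus $g\to1$ uniformly on $\rho^{1/2}\le|\zeta|\le1$.

Now put $R=Q\prod_{k<j\le l}(1-z_j^2/z^2)\in\mathcal R_n$. It vanishes at every $z_j<a$, and $|R|\le1+o(1)$ on $[a,\infty)$. At $z=i\sigma_n/s$, the added factors are at least one, and $\zeta=e^{-\eta}$ with
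$$\eta\sim\frac{2as}{\sigma_n}=\frac{(\alpha+1)s}{\alpha n}.$$
By (7),
$$-\log\Psi(e^{-\eta})=\eta\Big(m-\sum_{j\le k}\sqrt{1-t_j^2}\Big)+O(n\eta^2),$$
and this tends to
$$s'=s\,\frac{\alpha+1}\alpha\Big(1-\mu([\tau,1])-\int_0^\tau\sqrt{1-t^2}\,d\mu\Big).$$
By (4), $\liminf R_n(i\sigma_n/s)\ge\cosh s'$. By (6), $s'\to s$ as $\tau\to1$. ∎

### 3.3 The matching lower bound

We now assume that $\mathcal Z$ satisfies the following conditions:

- **(H1)** $\#\big(\mathcal Z\cap[z,z+z^{3/4})\big)\sim\alpha N(z)z^{-1/4}$ as $z\to\infty$.
- **(H2)** $|z-z'|\ge\exp(-Cz^{1/8})$ for distinct $z,z'\in\mathcal Z$.

Summing (H1) shows that the counting function of $\mathcal Z$ is asymptotic to $N$. Put
$$U=\log|R_n|,\qquad S_n=\frac2\pi\int_0^\infty U^+(x)\,dx .$$
Poisson's formula, applied to each factor of $R_n$, gives $U(iy)=\frac2\pi\int_0^\infty U(x)\,y\,(x^2+y^2)^{-1}dx$. Also, each $r_k\ge y$ contributes at least $\log2$ to $U(iy)$. Hence
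$$U(z)\le U(i|z|)\le\frac{S_n}{|z|}\quad(z\in\mathbb C\setminus\{0\}),\qquad\#\{k:r_k\ge y\}\le\frac{2S_n}y. \tag{8}$$
Our aim is therefore to bound $S_n$.

Divide $[x_*,\infty)$ into consecutive *windows* $[x,x+x^{3/4})$, where $x_*\ge256$ is so large that each window meets $\mathcal Z$. For a point $z\in\mathcal Z$ in a window $I$, put
$$\ell(z)=\frac{|I|}{\#(\mathcal Z\cap I)}\sim\frac z{\alpha N(z)},\qquad U^\sharp(z)=\sup_IU^+ .$$
For each $r_k$, choose a nearest point of $\mathcal Z$ and call it *captured*. The remaining points of $\mathcal Z\cap[x_*,\infty)$ are *free*. The following lemma says that $U^+$ is small on average near the free points.

**Lemma 7.** Under (H1) and (H2),
$$\sum_{z\text{ free}}\ell(z)U^\sharp(z)\le Ca^{-1/8}(na+S_n).$$

*Proof.* Let $z$ be free and let $x$ lie in its window. Then $U(z)\le0$ and $|x^{-2}-z^{-2}|\le Cz^{-9/4}$. Comparing the factors of $R_n(x)$ and $R_n(z)$ gives
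$$U^\sharp(z)\le\sum_kD(z,r_k),\qquad D(z,r)=\log\Big(1+\frac{Cr^2z^{-1/4}}{|z^2-r^2|}\Big).$$
Fix a zero $r=r_k$, and note that $r\ge\min\mathcal Z$. We bound $\sum_z\ell(z)D(z,r)$ in two parts.

If $|z-r|\ge4r^{3/4}$, then $|x-z|\le\frac12|z-r|$ throughout the window of $z$. These points contribute at most
$$C\int_{x>0,\ |x-r|\ge2r^{3/4}}\frac{r^2x^{-1/4}}{|x^2-r^2|}\,dx\le Cr^{3/4}\log(2+r).$$

The other points have total weight $\sum\ell(z)\le Cr^{3/4}$. If $z'$ is the point captured by $r$, then $|z-r|\ge\frac12|z-z'|$ for every free $z$. So (H2) gives $D(z,r)\le Cr^{1/8}$ for these points.

The sum in the lemma is therefore at most $C\sum_kr_k^{7/8}$. By (8),
$$\sum_kr_k^{7/8}\le na^{7/8}+\int_a^\infty y^{-1/8}\,\frac{2S_n}y\,dy\le Ca^{-1/8}(na+S_n).\qquad∎$$

**Theorem 8.** Under (H1) and (H2), $S_n\le(1+o(1))\sigma_n$, and for every $s>0$,
$$\lim_{n\to\infty}R_n(i\sigma_n/s)=\cosh s .$$

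*Proof.* **Step 1: $S_n=O(na)$.** Fix $L\ge1$. For large $n$,
$$\int_{La}^\infty U^+\le\sum_{z\in\mathcal Z,\ z\ge La/2}\ell(z)U^\sharp(z).$$
At most $n$ points are captured. By (8), each of them contributes at most $CS_n/N(La/2)$ to this sum. Lemma 7 controls the free points, so
$$\int_{La}^\infty U^+\le CL^{-\alpha}S_n+o(na+S_n), \tag{9}$$
with $C$ independent of $L$.

For $0<x\le La$ we have $U^+(x)\le U(ix)\le U(iLa)+2n\log(La/x)$. With (8), this gives $\int_0^{La}U^+\le S_n+2Lna$. Therefore
$$\tfrac\pi2S_n\le(1+CL^{-\alpha})S_n+2Lna+o(na+S_n).$$
Since $\pi/2>1$, a large fixed $L$ yields $S_n=O(na)$.

**Step 2: the limit distribution of the zeros.** Let $\nu_n=\frac1n\sum_k\delta_{r_k/a}$. By (8) and Step 1, $\nu_n([y,\infty))\le C/y$. Pass to a subsequence along which $S_n/(na)$ tends to its upper limit and $\nu_n$ converges weakly to a probability measure $\nu$. The interlacing in Lemma 3 gives $\nu\le\mu$. Put
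$$V(z)=\int\log|1-t^2/z^2|\,d\nu(t).$$
The measure $\nu$ has locally bounded density and tail $O(1/y)$. Hence $V(z)+2\log|z|$ is continuous on $\mathbb C$, and $V(z)\le C/|z|$.

The map $t\mapsto\log|1-t^2/x^2|$ is continuous from $[0,\infty)$ into $L^1((0,L),dx)$, with norm $O(\log(2+t))$. Weak convergence and the uniform tail bound therefore give
$$U(a\,\cdot)/n\to V\quad\text{in }L^1(0,L)\text{ for every }L. \tag{10}$$

We claim that $\nu=\mu$ on the open set $\{x>0:V(x)>0\}$. Let $I_0$ be a compact interval in this set, with $V\ge2\delta>0$ on $I_0$. On $aI_0$, the weights $\ell(z)$ are comparable to $a/n$.

By (10), the windows in $aI_0$ on which $\sup U<\delta n$ have total length $o(a)$, so they contain $o(n)$ points of $\mathcal Z$. The two windows at the ends of $aI_0$ also contain $o(n)$ points. In the other windows, each free point contributes at least $c\delta a$ to the sum in Lemma 7, and that sum is $o(na)$. So all but $o(n)$ points of $\mathcal Z\cap aI_0$ are captured.

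Distinct points are captured by distinct zeros. These zeros lie in $aI_0$, except possibly for the first and last point. Hence $\nu(I_0)\ge\mu(I_0)$, which proves the claim.

**Step 3: comparison with an explicit potential.** We use a superposition of equilibrium measures, as in [14, 19]. For $c>0$, let
$$d\omega_c=\frac2\pi\,\frac{c\,dt}{t\sqrt{t^2-c^2}},\qquad t>c .$$
In the variable $t^{-2}$, this is the arcsine distribution on $[0,c^{-2}]$. So $V_c(z)=\int\log|1-t^2/z^2|\,d\omega_c(t)$ is the Green function of the complement of that interval, evaluated at $z^{-2}$. It is nonnegative, vanishes on $[c,\infty)$, and equals $2\operatorname{arccosh}(c/x)$ on $(0,c)$. In particular, $\frac2\pi\int_0^\infty V_c=2c$. Define
$$\nu^*=\int_0^1\omega_c\,\alpha c^{\alpha-1}dc,\qquad V^*=\int_0^1V_c\,\alpha c^{\alpha-1}dc .$$
Then $\nu^*$ is a probability measure, $V^*\ge0$, and $\frac2\pi\int_0^\infty V^*=2\alpha/(\alpha+1)$.

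The density of $\nu^*$ at $t$ is at most
$$\frac{2\alpha}\pi\int_0^t\frac{c^\alpha\,dc}{t\sqrt{t^2-c^2}}=\frac\alpha{b_\alpha}t^{\alpha-1},$$
by Wallis's identity $b_\alpha\int_0^1u^\alpha(1-u^2)^{-1/2}du=\pi/2$. Thus $\nu^*\le\mu$.

The difference $V-V^*=\int\log|z^2-t^2|\,d(\nu-\nu^*)(t)$ is even and continuous on $\mathbb C$. At points $x>0$ where it is positive we have $V>0$, so $\nu=\mu\ge\nu^*$ near such points. Neither measure has an atom at 0. Hence $V-V^*$ is subharmonic wherever it is positive.

It follows that $(V-V^*)^+$ is subharmonic on $\mathbb C$ and tends to zero at infinity. By the maximum principle, $V\le V^*$. Now (9) and (10) give
$$\limsup_{n\to\infty}\frac{S_n}{na}\le\frac2\pi\int_0^LV^*+CL^{-\alpha}.$$
Letting $L\to\infty$ proves $S_n\le(1+o(1))\sigma_n$.

**Step 4: the scaling limit.** By (8), the even polynomials $F_n(t)=R_n(\sigma_n/t)$ satisfy $|F_n(t)|\le e^{(1+o(1))|t|}$. They form a normal family. Every limit $F$ is entire, real on $\mathbb R$, and of exponential type at most one.

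By (H1), the ratio of consecutive points of $\mathcal Z$ tends to one. The points $\sigma_n/z$ with $z\in\mathcal Z$ therefore become dense in $(0,\infty)$, so $|F|\le1$ on $\mathbb R$. The Duffin–Schaeffer inequality [20] states that a function with these properties satisfies $|F(x+iy)|\le\cosh y$. Hence $\limsup R_n(i\sigma_n/s)\le\cosh s$. Theorem 6 gives the reverse inequality. ∎

## 4 Iteration counts

### 4.1 The Bratu problem in any dimension

For $N(z)=W_dz^d$, formula (5) reads
$$\sigma_n=\frac{2d}{d+1}\,(b_dW_d)^{-1/d}\,n^{1+1/d}. \tag{11}$$
Let $n^*$ be the solution of $\sigma_{n^*}=s_\varepsilon\sqrt\lambda$, that is,
$$n^*=(b_dW_d)^{1/(d+1)}\Big(\frac{d+1}{2d}\,s_\varepsilon\sqrt\lambda\Big)^{d/(d+1)}.$$

**Theorem 9.** Fix $\varepsilon\in(0,1)$ and let $\lambda\to\infty$.

(i) For every $u^*$,
$$c\,\lambda^{1/4}\sqrt{\log(1/\varepsilon)}\le n(\varepsilon,\lambda)\le(1+o(1))\,n^* .$$

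(ii) For every $u^*$ if $d=1$, and for almost every $u^*$ if $d\ge2$, we have $n(\varepsilon,\lambda)\sim n^*$. More precisely,
$$E_n(\lambda)\to\frac1{\cosh s}\quad\text{whenever}\quad\frac{\sigma_n}{\sqrt\lambda}\to s\in(0,\infty). \tag{12}$$

*Proof.* Let $\mathcal Z$ be the set of all frequencies. In case (ii), all but finitely many frequencies are simple and (H2) holds, by Lemma 1(ii) or Theorem 2. Lemma 1(i) then gives (H1). Lemma 3, Theorem 8 and the monotonicity of $R_n(iy)$ in $y$ prove (12). Since $E_n$ is nonincreasing in $n$, applying (12) with $s$ on either side of $s_\varepsilon$ gives $n(\varepsilon,\lambda)\sim n^*$.

The upper bound in (i) follows in the same way from Theorem 6, which allows repeated frequencies.

For the lower bound in (i), use Lemma 1(iii) to pick one frequency within $C_0$ of each point $3C_0k$, $k\ge1$. The resulting set satisfies (H1) and (H2) with $N(z)=z/(3C_0)$. For this set, Theorem 8 gives $S_n\le Cn^2$ for all $n\ge1$. By (8) and Lemma 3, $E_n(\lambda)\ge\exp(-Cn^2/\sqrt\lambda)$. ∎

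**Remark 1.** These are worst-case counts, and the starting error in Proposition 4 depends on $\lambda$. This dependence cannot be avoided. Fix an error $v$, and choose $k$ so that its part beyond the first $k$ eigenfunctions has norm at most $\varepsilon\|v\|$. The polynomial in $\mathcal P_k$ whose zeros are the $k$ largest eigenvalues of $H$ is bounded by one on the others, so it reaches the tolerance for every $\lambda$. Experiments with one fixed starting error can therefore appear robust.

### 4.2 The 1D and 2D Bratu problems

Since $b_1W_1=\mathcal V/2$ and $b_2W_2=\mathcal V/(2\pi)$, Theorem 9(ii) gives the first two rows of the table in Section 1. The first row covers the test solution $u^*=\sin(2k\pi x)$ of [5]. For the particular two-dimensional test solution of [5], only Theorem 9(i) applies, and it places the order between $\lambda^{1/4}$ and $\lambda^{1/3}$.

The next result shows that "almost every" cannot be replaced by "every".

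**Theorem 10.** Let $d=2$ and $u^*=0$, and let $K_0=0.764\ldots$ be the Landau–Ramanujan constant. For fixed $\varepsilon\in(0,1)$ and $\lambda\to\infty$,
$$n(\varepsilon,\lambda)\sim\Big(\frac{9\sqrt3\,K_0\,s_\varepsilon^2}{8\pi^2}\Big)^{1/3}\frac{\lambda^{1/3}}{(\log\lambda)^{1/6}} .$$

*Proof.* The distinct frequencies are $\pi\sqrt m$, where $m$ is a sum of two positive squares. Their gaps are at least $c/z$, so (H2) holds.

By a theorem of Hooley and Huxley (see Ramachandra [21]), the number of sums of two squares in $[x,x+y]$ is asymptotic to $K_0y/\sqrt{\log x}$ when $x^{7/12+\delta}\le y\le x$, for any fixed $\delta>0$. We use this with $y$ of order $x^{7/8}$. Perfect squares make a negligible contribution. Hence (H1) holds with
$$N(z)=\frac{K_0z^2}{\pi^2\sqrt{2\log z}},$$
and (5) gives
$$\sigma_n^2\sim\frac{8\pi^2}{9K_0}\,n^3\sqrt{\log n}.$$
As in Theorem 9, $n=n(\varepsilon,\lambda)$ satisfies $\sigma_n^2\sim s_\varepsilon^2\lambda$. Then $\log n\sim\frac13\log\lambda$, and the formula follows. ∎

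### 4.3 Restarted extrapolation

By Proposition 5, the worst-case number of steps of RRE($q$) or MPE($q$) on the linearized problem, in the norms specified there, is
$$n_q(\varepsilon,\lambda)=(q+1)\Big\lceil\frac{\log(1/\varepsilon)}{\log(1/E_q(\lambda))}\Big\rceil .$$

**Theorem 11.** Fix $\varepsilon\in(0,1)$.

(i) For every $u^*$ and fixed $q\ge1$, the ratio $n_q(\varepsilon,\lambda)/\lambda$ has a finite positive limit as $\lambda\to\infty$.

(ii) In the cases of Theorem 9(ii), if $q\to\infty$ and $q=o(\lambda^{d/(2d+2)})$, then
$$n_q(\varepsilon,\lambda)\sim\frac{2q\lambda}{\sigma_q^2}\log\frac1\varepsilon .$$
The factor $2q\lambda/\sigma_q^2$ equals $\mathcal V^2\lambda/(2q^3)$ for $d=1$, and $9\mathcal V\lambda/(16\pi q^2)$ for $d=2$.

*Proof.* We have $1/E_q(\lambda)=\prod_k(1+r_k^2/\lambda)$, and the $r_k$ do not depend on $\lambda$. This proves (i).

For (ii), put $P_q(u)=\prod_k(1+r_k^2u/\sigma_q^2)$. By Theorem 8, $P_q(u)\to\cosh\sqrt u$ for $u>0$. Since $|P_q(u)|\le P_q(|u|)$, Vitali's theorem makes the convergence locally uniform in $\mathbb C$, together with derivatives. As $P_q(0)=1$, we get $\log P_q(u)\sim u/2$ when $q\to\infty$ and $u\to0$. Take $u=\sigma_q^2/\lambda$. ∎

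### 4.4 Isogeometric discretization and multigrid

Consider the Galerkin discretization by splines of a fixed degree, with exact integration. Assume that the discrete solutions $u_h^*$ converge uniformly to $u^*$ as $h\to0$. Let $A$ be the stiffness matrix, $M$ the mass matrix with weight $e^{u_h^*}$, and $F[U]$ the Picard right-hand side.

A Picard step with linear solver $B$, started from the current iterate, is $U\mapsto U+B(F[U]-AU)$. The operator $H$ is then replaced by
$$H_h=B(A+\lambda M).$$
Let $E_n^h(\lambda)$ be the minimum over $\varphi\in\mathcal P_n$ of the maximum of $|\varphi|$ on the spectrum of $H_h$. If $B$ is symmetric positive definite, then $H_h$ is self-adjoint and positive for the inner product of $A+\lambda M$. Propositions 4(i) and 5 then hold with $E_n^h$ in that inner product, by the same arguments.

**Theorem 12.** Fix $n\ge1$ and $\lambda>0$.

(i) If $B=A^{-1}$, then $E_n^h(\lambda)\to E_n(\lambda)$ as $h\to0$.

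(ii) Suppose that $B$ is symmetric and $\kappa^{-1}A^{-1}\le B\le\kappa A^{-1}$, with $\kappa$ independent of $h$. Then
$$\liminf_{h\to0}E_n^h(\lambda)\ge1-C^n/\lambda,$$
where $C$ depends only on $\kappa$, $d$ and $u^*$.

*Proof.* Let $z_{j,h}^2$ be the eigenvalues of $M^{-1}A$. By the min-max principle, $z_{j,h}\to z_j$ for each $j$, and $z_{j,h}\ge(1-o(1))z_j$ uniformly in $j$.

In case (i), the spectrum of $H_h$ thus converges to that of $H$ in the Hausdorff distance. The optimal polynomial for $H$ gives $\limsup E_n^h\le E_n$. Interpolation at discrete eigenvalues converging to the nodes of Proposition 4 gives $\liminf E_n^h\ge E_n$.

In case (ii), the $j$th largest eigenvalue of $H_h$ is within a factor $\kappa$ of $1+\lambda/z_{j,h}^2$. The ratios $z_{j+1}/z_j$ are bounded. So we can choose $n$ frequencies whose squares increase by factors of at least $12\kappa^2$ and do not exceed $C_1^n$. We may assume that $\lambda\ge8\kappa^2C_1^n$, since otherwise the claim is trivial for large $C$.

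For small $h$, the eigenvalue belonging to a chosen frequency $z$ lies in $[\lambda/(2\kappa z^2),\,3\kappa\lambda/z^2]$. A fixed frequency larger than $\sqrt\lambda$ gives an eigenvalue $\theta_0\le2\kappa$. We thus obtain eigenvalues $\theta_0<\dots<\theta_n$ with
$$\theta_{i+1}\ge2\theta_i,\qquad\theta_0/\theta_1\le4\kappa^2C_1^n/\lambda .$$

Let $L_i$ be their Lagrange polynomials. Since $\prod_{j\ge1}(1-2^{-j})>1/4$, for $i\ge1$ we have
$$|L_i(0)|\le16\prod_{j<i}\frac{\theta_j}{\theta_i}\le16\,\frac{\theta_0}{\theta_i}.$$
Because $\sum_iL_i(0)=1$, it follows that $\sum_i|L_i(0)|\le1+64\,\theta_0/\theta_1$. Interpolation gives $1\le E_n^h\sum_i|L_i(0)|$, which proves (ii). ∎

**Remark 2.** The hypothesis of (ii) holds for one symmetric V-cycle whose contraction number stays below one uniformly in $h$. On fine meshes, every extrapolation of this linearized Picard–multigrid iteration then needs at least $c\log\lambda$ steps in the worst case. RRE($q$) and MPE($q$), in the inner product above, need at least $c_q\lambda$ steps. We do not know whether the power law of Theorem 9 also holds for a single V-cycle.

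## 5 Conclusion

No choice of extrapolation coefficients makes the linearized Picard method for the Bratu problem robust in $\lambda$ uniformly over starting errors. With exact solves, the optimal number of steps has order $\lambda^{1/4}$ in one dimension and, for almost every solution, $\lambda^{1/3}$ in two dimensions, with explicit constants. Restarting at a fixed width raises the order to $\lambda$ in the norms of Proposition 5. The results are local and do not describe the nonlinear iteration far from the solution. The sharp order for a single V-cycle, and for an arbitrary prescribed solution in dimension two or higher, remains open.
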